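\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[only,llbracket,rrbracket]{stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hC}{\widehat{\mathbb{C}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title[Multiplicative Laguerre polynomials with complex parameter]{Zero distribution of multiplicative Laguerre polynomials with a complex parameter}
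\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multiplicative Laguerre polynomials are
\[
L_n^*(x;b,c)=(x\partial_x+b)^c(x-1)^n=\sum_{j=0}^n(-1)^{n-j}\binom nj (j+b)^cx^j .
\]
Let $b_n/n\to\beta$ and $c_n/n\to\gamma>0$. For parameters that force the zeros onto the positive half-line or the unit circle, the zero distribution of $L_n^*(x;b_n,c_n)$ is known to approach a free multiplicative Poisson law. Kabluchko conjectured that a limit exists for every $\beta\in\C$. We prove this, give a min--max formula for the potential of the limit, and confirm the predicted analytic moments whenever the prediction is defined, that is, for $\beta\neq-1$. We also obtain strong asymptotics away from finitely many points, and we show that the zero sets converge on the Riemann sphere to the support of the limit. For $\beta\notin\{0,-1\}$, the limit consists of an atom of mass $\max(1-\gamma,0)$ at $1$ and a measure on a connected finite union of analytic arcs, whose free ends lie among two explicit points. This union is a simple arc for all $\gamma$ if and only if $\Re\beta\geq|\Im\beta|$ or $\Re\beta\leq-1-|\Im\beta|$. For every other $\beta$, it contains a loop around the origin once $\gamma$ is large.
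\end{abstract}

\maketitle

\section{Multiplicative Laguerre polynomials and their zeros}

\subsection{Introduction}
The Poisson limit theorem of finite free probability has a multiplicative version, in which the Laguerre polynomials are replaced by
\begin{equation}\label{eq:L}
L_n^*(x;b,c):=(x\partial_x+b)^c(x-1)^n=\sum_{j=0}^n(-1)^{n-j}\binom nj (j+b)^cx^j,
\qquad b\in\C,\; c\in\N.
\end{equation}
Their asymptotic zero distribution is understood when $b/n$ lies on one of two real half-lines or on one vertical line. In these cases the zeros are positive or unitary, and free probability describes the limit.

In this paper we treat all complex values of $b/n$. The zeros are then not confined to any curve known in advance. We prove that they still have a limit distribution, and we study the curves that carry it.

\subsection{Positive and unitary zeros}
For a nonzero polynomial $P$ of degree at most $n$, write $\llbracket P\rrbracket_n=\frac1n\sum_{P(z)=0}\delta_z$, with zeros repeated according to multiplicity. The degree of $L_n^*(\cdot;b,c)$ is $n$, except that it is $n-1$ for $b=-n$. Throughout, $(b_n)_{n\in\N}\subseteq\C$ and $(c_n)_{n\in\N}\subseteq\N$ are arbitrary sequences with
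\begin{equation}\label{eq:regime}
\beta_n:=b_n/n\to\beta\in\C,\qquad \gamma_n:=c_n/n\to\gamma\in(0,\infty).
\end{equation}
Our starting point is the following result of Kabluchko~\cite[Theorem~3.3 and Proposition~3.5]{K}.

\begin{theorem}[The positive and unitary cases]\label{theo:known}
Suppose that either $b_n\in\R\setminus[-n,0]$ for all $n$ and $\beta\notin[-1,0]$, or $\Re b_n=-n/2$ for all $n$. Then $\llbracket L_n^*(\cdot;b_n,c_n)\rrbracket_n$ has a weak limit $\nu_{\beta,\gamma}$, carried by $(0,\infty)$ or by the unit circle, respectively, and
\begin{equation}\label{eq:moments}
\int_\C x^k\,\nu_{\beta,\gamma}(\dd x)=\frac1k[y^{k-1}]\left((1+y)^k\eee^{-k\gamma/(1+\beta+y)}\right),\qquad k\in\N.
\end{equation}
\end{theorem}

The limits are the free multiplicative Poisson laws of Bercovici and Voiculescu~\cite{BV}. The positive case, as well as $b_n=0$, is due to Jalowy, Kabluchko and Marynych~\cite{JKM1,JKM2}, and the case $b_n=-n/2$ goes back to~\cite{K2}. Campbell and Jalowy~\cite[Theorem~2.9]{CJ} have since extended the positive case to operators $f_n(x\partial_x)$, where $f_n$ is a Laguerre--P\'olya function with negative zeros.

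Conjecture~3.4 of~\cite{K} asserts that~\eqref{eq:regime} alone implies weak convergence to a probability measure satisfying~\eqref{eq:moments}. As noted there, the analytic moments converge whenever $\beta\neq-1$. This does not settle the question, because analytic moments do not determine a measure on $\C$.

\subsection{Complex zeros and saddle points}
Limit distributions of complex zeros were found with the saddle-point method by B{\o}gvad, H\"agg and Shapiro~\cite{BHS} for derivatives of polynomial powers, and by H\"ofert, Jalowy and Kabluchko~\cite{HJK} for polynomial powers under the additive heat flow. Hall and Vu~\cite{HV} describe the additive heat flow by a min--max over contours when the initial measure has a Lipschitz Cauchy transform. Our existence proof follows the general strategy of these works. The rule that selects the relevant saddle points, namely the merging of components of superlevel sets, also appears in the work of DeVries, van der Hoeven and Pemantle~\cite{DHP}.

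Unlike in~\cite{BHS,HJK}, our saddle-point equation is transcendental. It has infinitely many solutions, and for nonreal $\beta$ their heights are unbounded in both directions. The global shape of the support needs two further arguments: a maximum principle in the plane of the saddle points, and a comparison of two integral representations of $L_n^*$.

\section{Main results}

\subsection{Definition of the limit potential}
For $x\in\C$, consider the height function
\begin{equation}\label{eq:h}
h(w;x):=\Re(\beta w)+\log|x\eee^w-1|-\gamma\log|w|+\gamma\log\gamma-\gamma,\qquad w\in\C\setminus\{0\}.
\end{equation}
We call $x$ \emph{admissible} unless $x=1$ and $\gamma\leq1$, or $x=\beta=0$. For admissible $x$, the value $h(0;x):=+\infty$ makes $h(\cdot;x)$ a continuous map $\C\to[-\infty,\infty]$.

\begin{definition}
The \emph{limit potential} is
\begin{equation}\label{eq:U}
U(x)=U_{\beta,\gamma}(x):=\inf_{O}\max_{w\in\partial O}h(w;x),\qquad x\in\C,
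\end{equation}
where $O$ ranges over the bounded open sets containing $0$. For admissible $x$, let $D$ be the component of $\{w:h(w;x)>U(x)\}$ containing $0$, and let $E$ be the union of the other components. The points of $\overline D\cap\overline E$ are the \emph{passes} at $x$.
\end{definition}

We shall see that the passes form a finite nonempty set of critical points of $h(\cdot;x)$. The critical points are the nonzero solutions of $X(w)=x$, and the degenerate ones are those with $q(w)=0$, where
\begin{equation}\label{eq:Xq}
X(w):=\eee^{-w}\frac{\gamma-\beta w}{\gamma-(\beta+1)w},
\qquad
q(w):=\gamma-(\gamma-\beta w)(\gamma-(\beta+1)w).
\end{equation}
For $\beta\notin\{0,-1\}$, the zeros of $q$ and their images under $X$ are
\begin{equation}\label{eq:xpm}
w_\pm:=\frac{\gamma(2\beta+1)\pm\sqrt{\gamma^2+4\gamma\beta(\beta+1)}}{2\beta(\beta+1)},\qquad x_\pm:=X(w_\pm).
\end{equation}

\subsection{Asymptotic zero distribution}
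The first theorem removes all restrictions on $b_n$ and $\beta$ from the convergence statement in Theorem~\ref{theo:known}.

\begin{theorem}[Asymptotic zero distribution for every complex parameter]\label{theo:main}
Assume~\eqref{eq:regime}.
\begin{itemize}
\item[(a)] The function $U$ is subharmonic, and $\nu_{\beta,\gamma}:=\frac1{2\pi}\Delta U$ is a probability measure on $\C$. As $n\to\infty$,
\[
\frac1n\log\left|n^{-c_n}L_n^*(\cdot;b_n,c_n)\right|\to U\ \text{ in }L^1_{\mathrm{loc}}(\C),
\qquad
\llbracket L_n^*(\cdot;b_n,c_n)\rrbracket_n\to\nu_{\beta,\gamma}\ \text{ weakly}.
\]
\item[(b)] If $\beta\neq-1$, then $\nu_{\beta,\gamma}$ has compact support, its analytic moments are given by~\eqref{eq:moments}, and $\int\log|x-y|\,\nu_{\beta,\gamma}(\dd y)=U(x)-\gamma\log|1+\beta|$.
\item[(c)] If $\beta=-1$, then the support of $\nu_{\beta,\gamma}$ is unbounded.
\end{itemize}
\end{theorem}

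This proves~\cite[Conjecture~3.4]{K}, with the proviso that the right-hand side of~\eqref{eq:moments} has no meaning for $\beta=-1$.

\subsection{Structure of the limit distribution}
The limit does not depend on the sequences in~\eqref{eq:regime}. Hence $\nu_{0,\gamma}$ is the measure found for $b_n=0$ in~\cite{JKM1}, and $\nu_{-1,\gamma}$ is its image under $x\mapsto1/x$. The next theorem covers all other values of $\beta$.

\begin{theorem}[Support and density]\label{theo:support}
Let $\beta\in\C\setminus\{0,-1\}$ and $\gamma>0$. Then $\nu_{\beta,\gamma}$ is the sum of $\max(1-\gamma,0)\delta_1$ and a measure without atoms, whose support we denote by $\Sigma$.
\begin{itemize}
\item[(a)] The set $\Sigma$ is a compact connected subset of $\C\setminus\{0\}$. It is a finite graph whose edges are analytic arcs. If $\gamma<1$, then $1\notin\Sigma$.
\item[(b)] Every free end of $\Sigma$, that is, every vertex of degree one, equals $x_+$ or $x_-$.
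\item[(c)] In every component of $\C\setminus\supp\nu_{\beta,\gamma}$, the function $t(x):=\int\frac{x}{x-y}\,\nu_{\beta,\gamma}(\dd y)$ satisfies
\begin{equation}\label{eq:implicit}
x=\frac{t(x)}{t(x)-1}\exp\left(-\frac{\gamma}{t(x)+\beta}\right).
\end{equation}
On each open edge of $\Sigma$ we have $\nu_{\beta,\gamma}(\dd x)=|t^+(x)-t^-(x)|\,|\dd x|/(2\pi|x|)$, where $t^\pm$ are the boundary values of $t$ from the two sides.
\end{itemize}
\end{theorem}

\subsection{Strong asymptotics and absence of outliers}
Weak convergence gives no control of a set of $o(n)$ zeros. The following result controls all of them. Let $X_n$ and $q_n$ be the functions~\eqref{eq:Xq} with parameters $\beta_n,\gamma_n$.

\begin{theorem}[Strong asymptotics]\label{theo:strong}
Assume~\eqref{eq:regime}.
\begin{itemize}
\item[(a)] Let $x_0$ be admissible, and suppose that all passes $p$ at $x_0$ are nondegenerate. (This fails for at most two values of $x_0$.) Let $w_{p,n}(x)$ be the solution of $X_n(w)=x$ near $p$. Then, uniformly in a neighborhood of $x_0$ and for suitable branches of the square roots,
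\begin{equation}\label{eq:strong}
L_n^*(x;b_n,c_n)=\frac{c_n!}{\sqrt{2\pi n}}\sum_p
\left.\frac{\eee^{b_nw}\,w^{n-c_n}}{(\gamma_n-(\beta_n+1)w)^n\sqrt{q_n(w)}}\right|_{w=w_{p,n}(x)}\left(1+O\left(\frac1n\right)\right).
\end{equation}
Every $x_0\in\C\setminus\supp\nu_{\beta,\gamma}$ is admissible and has exactly one pass, which is nondegenerate.
\item[(b)] In the Hausdorff metric of the Riemann sphere $\hC$, the zero set of $L_n^*(\cdot;b_n,c_n)$ converges to the closure of $\supp\nu_{\beta,\gamma}$.
\item[(c)] If $\gamma<1$, there is a neighborhood of $1$ in which, for large $n$, the only zero is $1$ itself, with multiplicity $n-c_n$.
\end{itemize}
\end{theorem}

\begin{example}
Let $b_n=-n/2$ and $\gamma<1$. By Theorems~\ref{theo:known} and~\ref{theo:support}, $\Sigma$ is the arc of the unit circle that joins $x_-$ to $x_+$ and avoids $1$. By Theorem~\ref{theo:strong} and~\eqref{eq:xpm}, the smallest positive argument of a zero tends to $2\arccos\sqrt\gamma-2\sqrt{\gamma(1-\gamma)}$, as predicted after Theorem~2.8 in~\cite{K2}.
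\end{example}

\subsection{Arcs and loops}
The shape of $\Sigma$ for large $\gamma$ depends on whether $\beta$ belongs to the union of two quarter-planes
\[
\cQ:=\{\beta\in\C:\Re\beta\geq|\Im\beta|\}\cup\{\beta\in\C:\Re\beta\leq-1-|\Im\beta|\}.
\]

\begin{theorem}[Arcs and loops]\label{theo:phases}
Let $\beta\in\C\setminus\{0,-1\}$.
\begin{itemize}
\item[(a)] The arc case: Suppose that $\beta\notin[-1,0]$ and that $\gamma>0$ satisfies
\begin{equation}\label{eq:concave}
\frac1{\tau(1-\tau)}+\gamma\Re\frac1{(\tau+\beta)^2}>0\qquad\text{for all }\tau\in(0,1).
\end{equation}
Then $\Sigma$ is a simple arc from $x_-$ to $x_+$, regular and analytic away from its endpoints.
\item[(b)] The loop case: If $\beta\notin\cQ$, then for all sufficiently large $\gamma$ the set $\Sigma$ separates $0$ from $\infty$.
\end{itemize}
In particular, $\Sigma$ is a simple arc for every $\gamma>0$ if and only if $\beta\in\cQ$.
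\end{theorem}

The last assertion follows because $\Re(\tau+\beta)^{-2}\geq0$ for $\beta\in\cQ$. Condition~\eqref{eq:concave} also holds when $\gamma<4(\Im\beta)^2$. Thus, for each nonreal $\beta\notin\cQ$, the topology of $\Sigma$ changes as $\gamma$ grows. We do not locate this transition, and we do not decide whether $\Sigma$ can contain more than one loop.

\section{Proof of Theorems~\ref{theo:main}, \ref{theo:support} and~\ref{theo:strong}}

\subsection{Setup}
Write $\nu=\nu_{\beta,\gamma}$. Since $(j+b)^c=c!\,[w^c]\eee^{(j+b)w}$, we have
\begin{equation}\label{eq:cauchy}
L_n^*(x;b,c)=\frac{c!}{2\pi\ii}\int_{\partial O}\frac{\eee^{bw}(x\eee^w-1)^n}{w^{c}}\,\frac{\dd w}{w}
\end{equation}
for every bounded open set $O\ni0$ with piecewise smooth boundary. Up to a constant, $h$ is the real part of the locally holomorphic phase $\phi(w)=\beta w+\log(x\eee^w-1)-\gamma\log w$. Its derivative is
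\[
\phi'(w)=\frac{x\eee^w}{x\eee^w-1}-T(w),\qquad\text{where } T(w):=\frac\gamma w-\beta .
\]
So $w\neq0$ is a critical point exactly when $x\eee^w=t/(t-1)$ with $t=T(w)$, which means $x=X(w)$. At such a point,
\begin{equation}\label{eq:atcrit}
x\eee^w-1=\frac{w}{\gamma-(\beta+1)w},\qquad w^2\phi''(w)=\gamma-w^2t(t-1)=q(w),
\end{equation}
and $h(w;x)$ equals
\begin{equation}\label{eq:lambda}
\begin{aligned}
\lambda(w)&:=\Re(\beta w)+(1-\gamma)\log|w|-\log|\gamma-(\beta+1)w|+\gamma\log\gamma-\gamma\\
&\phantom{:}=\gamma\log|t+\beta|-\log|t-1|-\gamma\Re\frac{t}{t+\beta}.
\end{aligned}
\end{equation}
Note that $X'(w)=\eee^{-w}q(w)/(\gamma-(\beta+1)w)^2$, that $X(0)=1$, and that $X'(0)=(1-\gamma)/\gamma$. If $w(x)\neq0$ is a holomorphic local inverse of $X$, then differentiating $\lambda(w(x))=h(w(x);x)$ gives
\begin{equation}\label{eq:envelope}
2x\,\partial_x\lambda(w(x))=T(w(x)),
\end{equation}
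where $\partial_x$ is the Wirtinger derivative.

Finally, the substitution $(w,x,\beta)\mapsto(-w,1/x,-1-\beta)$ changes $h$ by the constant $-\log|x|$. It therefore maps passes to passes, and
\begin{equation}\label{eq:symmetry}
U_{-1-\beta,\gamma}(1/x)=U_{\beta,\gamma}(x)-\log|x|.
\end{equation}
This reflects the identity $L_n^*(x;-n-b,c)=(-1)^{n+c}x^nL_n^*(1/x;b,c)$.

\subsection{Plan of the proof}
\begin{itemize}
\item[(1)] We show that the infimum in~\eqref{eq:U} is attained on a contour through the passes.
\item[(2)] We perturb this contour, which yields~\eqref{eq:strong} and a first-order expansion of $U$.
\item[(3)] We deduce that $U$ is harmonic off a locally finite union of arcs.
\item[(4)] We prove weak convergence and exclude outlying zeros.
\item[(5)] We apply the maximum principle to $U\circ X-\lambda$ to show that $\Sigma$ is connected.
\end{itemize}

\subsection{A mountain pass lemma}
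The following planar form of the mountain pass principle will be used for two different functions. Condition (H3) is a Palais--Smale condition.

\begin{lemma}\label{lem:pass}
Let $f:\C\to[-\infty,\infty]$ be continuous, let $o\in\C$, and assume the following.
\begin{itemize}
\item[(H1)] The point $o$ is a strict local maximum of $f$, and $f<\infty$ elsewhere.
\item[(H2)] Near each point $w\neq o$ with $f(w)$ finite, $f$ is either harmonic and nonconstant, or strictly increasing in $\Re w$, or strictly decreasing in $\Re w$.
\item[(H3)] For each $A>0$ there are $\delta,R>0$ such that $f$ is harmonic, with $|\nabla f|\geq\delta$, at all points where $|w|\geq R$ and $|f(w)|\leq A$.
\item[(H4)] The function $f$ is bounded below on some path from $o$ to $\infty$.
\end{itemize}
Put $V=\inf_O\max_{\partial O}f$, over bounded open sets $O\ni o$. Then $-\infty<V<f(o)$. Let $D$ be the component of $\{f>V\}$ containing $o$, let $E=\{f>V\}\setminus D$, and let $P=\overline D\cap\overline E$.
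\begin{itemize}
\item[(a)] For $a\in\R$, every bounded component of $\{f>a\}$ contains $o$. The set $D$ is bounded.
\item[(b)] The set $P$ is finite and nonempty. At each of its points, $f$ is harmonic, $\nabla f=0$ and $f=V$.
\item[(c)] There is a bounded open set $O$ with piecewise analytic boundary such that $\overline D\setminus P\subseteq O$, $\overline O\cap\overline E=P\subseteq\partial O$, and $f<V$ on $\partial O\setminus P$. Near each nondegenerate $p\in P$, the boundary $\partial O$ is the curve of steepest descent through $p$.
\end{itemize}
\end{lemma}

\begin{proof}
The bounds on $V$ follow from (H1) and (H4). By (H2), $f$ has no finite local maximum outside $o$. This proves the first claim in (a), and also that $\{f\geq V\}=\overline D\cup\overline E$.

For $V<a<f(o)$, let $D_a$ be the component of $\{f>a\}$ containing $o$. It lies in every $O\ni o$ with $\max_{\partial O}f\leq a$, so it is bounded. Since $D$ is path connected, it is the union of the sets $D_a$, which increase as $a\downarrow V$. Fix $a_1\in(V,f(o))$. A component of $\{f>a_1\}$ that meets $D$ is contained in some $D_a$. It is therefore bounded, and so it equals $D_{a_1}$.

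By (H3), there are thus $\delta,R>0$ such that $V<f\leq a_1$ and $|\nabla f|\geq\delta$ on $D\cap\{|w|\geq R\}$. A curve of steepest ascent that starts in this set stays in $D$, and it must reach $\{|w|=R\}$ within length $(a_1-V)/\delta$. Hence $D$ is bounded.

The set $P$ is compact, and $f=V$ on $P$. Suppose that $f(w)=V$ and that $f$ is strictly monotone in some direction near $w$. Then $\{f>V\}$ meets a suitable neighborhood of $w$ in a connected set, so $w\notin P$. By (H2), $P$ consists of critical points of nonconstant harmonic functions. These are isolated, so $P$ is finite.

Near $p\in P$, choose a holomorphic coordinate $\zeta$ with $f=V+\Re\zeta^m$, where $m\geq2$. The rays $\{\zeta^m\leq0\}$ divide a small disk into $m$ sectors, each containing one local component of $\{f>V\}$. In this disk, let $O$ be the interior of the union of the closed sectors that meet $D$. Outside any neighborhood of $P$, the sets $\overline D$ and $\overline E$ are at positive distance. We can therefore complete the local pieces, using a small polygonal neighborhood of the rest of $\overline D$, to a set $O$ with $\overline D\setminus P\subseteq O$ and $\overline O\cap\overline E=P$. Then $\partial O\setminus P$ misses $\{f\geq V\}$. If $P$ were empty, we would get $\max_{\partial O}f<V$, which is impossible.
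\end{proof}

\begin{lemma}\label{lem:PS}
If $x_k\to x\neq0$, $w_k\to\infty$ and $\nabla_wh(w_k;x_k)\to0$, then $|h(w_k;x_k)|\to\infty$. For each admissible $x$, Lemma~\ref{lem:pass} applies to $f=h(\cdot;x)$ and $o=0$.
\end{lemma}

\begin{proof}
The formula for $\phi'$ shows that $x_k\eee^{w_k}\to\beta/(\beta+1)$ in $\hC$. If $\beta\notin\{0,-1\}$, then $\Re w_k$ is bounded and
\[
h(w_k;x_k)=-\Im\beta\cdot\Im w_k-\gamma\log|w_k|+O(1).
\]
The same formula holds for $\beta=0$, where $x_k\eee^{w_k}\to0$, and for $\beta=-1$, where $\eee^{-w_k}\to0$. In all cases the right-hand side tends to infinity in absolute value.

This gives (H3) for $x\neq0$. For $x=0$ we have $|\nabla h|\to|\beta|\neq0$ as $w\to\infty$. Conditions (H1) and (H2) are clear. If $x\neq0$, then on a nonvertical ray
\[
h(\rho\eee^{\ii\alpha};x)=\rho\max\{\Re(\beta\eee^{\ii\alpha}),\Re((\beta+1)\eee^{\ii\alpha})\}+O(\log\rho),\qquad\rho\to\infty.
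\]
The maximum is positive for an open set of directions $\alpha$. One of these rays avoids the zeros of $x\eee^w-1$, which gives (H4). If $x=0$, take the ray through $\bar\beta$.
\end{proof}

\subsection{Perturbation of the contour}

\begin{lemma}\label{lem:perturb}
Let $x_0$ be admissible, with set of passes $P$.
\begin{itemize}
\item[(a)] The function $U$ is continuous at $x_0$. If $x_0\neq0$, then
\begin{equation}\label{eq:danskin}
U(x_0\eee^\xi)=U(x_0)+\max_{p\in P}\Re(T(p)\xi)+o(|\xi|),\qquad\xi\to0.
\end{equation}
\item[(b)] If all passes at $x_0$ are nondegenerate, then~\eqref{eq:strong} holds, and $U(x)=\max_{p\in P}\lambda(w_p(x))$ near $x_0$. Here $w_p$ is the local inverse of $X$ with $w_p(x_0)=p$.
\end{itemize}
\end{lemma}

Formula~\eqref{eq:danskin} is an analogue of Danskin's rule for differentiating a maximum~\cite{Dan}.

\begin{proof}
Take $O$ from Lemma~\ref{lem:pass}. For $p\in P$, let $\sigma_p$ consist of two short segments of steepest ascent from $p$, one leading into $D$ and one into $E$. Let $\tilde h$ and $\tilde U$ denote~\eqref{eq:h} and~\eqref{eq:U} for parameters close to $(x_0,\beta,\gamma)$; such parameters are again admissible. We claim that
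\begin{equation}\label{eq:sandwich}
\max_{p\in P}\min_{\sigma_p}\tilde h\ \leq\ \tilde U\ \leq\ \max_{\partial O}\tilde h=:a.
\end{equation}
The second inequality holds by definition. By continuity, $\tilde h>a$ at both endpoints of $\sigma_p$. The component of $\{\tilde h>a\}$ containing the inner endpoint lies in $O$, so it contains $0$. The component containing the outer endpoint avoids $O$, so it is unbounded. Together with $\sigma_p$, they form an unbounded connected set containing $0$. On this set $\tilde h\geq\min_{\sigma_p}\tilde h$, because $\min_{\sigma_p}\tilde h\leq\tilde h(p)\leq a$. The set meets the boundary of every bounded open neighborhood of $0$, and~\eqref{eq:sandwich} follows.

\smallskip\noindent\emph{Proof of (a).}
Both bounds in~\eqref{eq:sandwich} tend to $U(x_0)$, which gives continuity. For $w$ near $p$,
\[
h(w;x_0\eee^\xi)=h(w;x_0)+\Re(T(p)\xi)+O(|\xi|\,|w-p|+|\xi|^2).
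\]
As $\xi\to0$, the maximizers on $\partial O$ approach $P$, and the minimizers on $\sigma_p$ approach $p$. Since $h(\cdot;x_0)\leq U(x_0)$ on $\partial O$ and $h(\cdot;x_0)\geq U(x_0)$ on $\sigma_p$, the two bounds in~\eqref{eq:sandwich} give~\eqref{eq:danskin}.

\smallskip\noindent\emph{Proof of (b).}
By the Morse lemma with parameters, the perturbed phase has the form $\mathrm{const}+\zeta^2$ in a fixed neighborhood of $p$, with a holomorphic coordinate $\zeta$ depending continuously on the parameters. Move $\partial O$ and $\sigma_p$ slightly, so that near $p$ they follow the imaginary and the real $\zeta$-axis. The proof of~\eqref{eq:sandwich} still applies, and both bounds now equal the largest of the perturbed critical values. This gives the formula for $U$.

Now use the moved contour for the parameters $(x,\beta_n,\gamma_n)$ in~\eqref{eq:cauchy}. By Laplace's method, the part near $p$ contributes
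\[
\frac{c_n!\,\eee^{n\phi(w)}}{\sqrt{2\pi n\,w^2\phi''(w)}}\left(1+O(1/n)\right),\qquad w=w_{p,n}(x),
\]
uniformly in $x$, where $\phi$ is taken with these parameters. On the rest of the contour, the height stays below $U(x_0)-\eps$ for a fixed $\eps>0$. For $x$ close to $x_0$, that part is exponentially smaller than each of the above terms. Inserting~\eqref{eq:atcrit} gives~\eqref{eq:strong}.
\end{proof}

\begin{lemma}\label{lem:cont}
The map $U:\C\to[-\infty,\infty)$ is continuous. We have $U(1)=-\infty$ if $\gamma<1$, $U(1)=-1$ if $\gamma=1$, and $U(0)=-\infty$ if $\beta=0$.
\end{lemma}

\begin{proof}
As an infimum of continuous maps, $U$ is upper semicontinuous. Small disks in~\eqref{eq:U} give $U(1)=-\infty$ for $\gamma<1$, and large disks give $U(0)=-\infty$ for $\beta=0$. By Lemma~\ref{lem:perturb}, only the point $x=1$ with $\gamma=1$ remains.

In that case $h(\cdot;1)$ extends to a subharmonic function on $\C$ with value $-1$ at $0$. The maximum principle gives $U(1)=-1$. It also shows that, for $\eps>0$, the component $G$ of $\{h(\cdot;1)>-1-\eps\}$ containing $0$ is unbounded. Choose $\rho>0$ with $\{|u|\leq\rho\}\subseteq G$. For $0<|z|<\rho$,
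\[
h(u-z;\eee^z)=h(u;1)+\log\left|\frac{u}{u-z}\right|-\Re(\beta z).
\]
Let $u$ move radially from $z$ to the circle $|u|=\rho$, and then arbitrarily far out within $G\cap\{|u|\geq\rho\}$. Along this path the right-hand side is at least $-1-\eps-\log(1+|z|/\rho)-|\beta z|$. Hence $\liminf_{z\to0}U(\eee^z)\geq-1$.
\end{proof}

\subsection{Local structure of the potential}
Let $\cR$ be the open set of admissible points near which $U$ is harmonic.

\begin{lemma}\label{lem:regular}
An admissible point $x$ belongs to $\cR$ if and only if it has exactly one pass and this pass is nondegenerate. The pass $w(x)$ is holomorphic on $\cR$, and there
\begin{equation}\label{eq:passmap}
X(w(x))=x,\qquad U(x)=\lambda(w(x)),\qquad 2x\,\partial_xU(x)=T(w(x)).
\end{equation}
If $\beta\neq0$, then $0\in\cR$, $w(0)=\gamma/\beta$ and $U(0)=\gamma\log|\beta|$.
\end{lemma}

\begin{proof}
The condition is sufficient by Lemma~\ref{lem:perturb}(b). If $x\in\cR\setminus\{0\}$, then~\eqref{eq:danskin} forces $T(p)=2x\,\partial_xU(x)$ for every pass $p$. As $T$ is injective, the pass is unique and holomorphic in $x$. Differentiating $X(w(x))=x$ shows that it is nondegenerate.

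For $x=0$ and $\beta\neq0$, the only critical point is $\gamma/\beta$, and $q(\gamma/\beta)=\gamma\neq0$. By Lemma~\ref{lem:perturb}(b) and~\eqref{eq:envelope}, the function $w(x)$ agrees near $0$ with the local inverse of $X$ through $\gamma/\beta$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $x_0\in\C\setminus\{0\}$.
\begin{itemize}
\item[(a)] If $U(x_0)$ is finite, then the passes stay bounded as $x\to x_0$. Near $x_0$, the set where $U$ is not harmonic is a union of finitely many analytic arcs issuing from $x_0$, possibly none. The function $w(x)$ continues analytically across each open arc from either side, with different boundary values. If there is exactly one arc, then $x_0=X(w)$ for a zero $w$ of $q$.
\item[(b)] If $x_0=1$ and $\gamma<1$, then a punctured neighborhood of $1$ lies in $\cR$. There, $w(x)$ is the local inverse of $X$ with $w(1)=0$, and $U(x)-(1-\gamma)\log|x-1|$ extends harmonically to $1$.
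\end{itemize}
In particular, $\C\setminus\cR$ has zero area.
\end{lemma}

\begin{proof}
(a) The passes stay bounded by Lemmas~\ref{lem:PS} and~\ref{lem:cont}. Each of their limit points $w$ satisfies $X(w)=x_0$ and $\lambda(w)=U(x_0)$. So there are finitely many limit points, and $\lambda$ is harmonic near each of them.

The local degree of $X$ is at most $3$. After the substitution $x=x_0+\xi^6$, the solutions of $X(w)=x$ near these limit points become finitely many distinct holomorphic functions $w_j(\xi)$. By~\eqref{eq:envelope}, the harmonic functions $\lambda(w_j(\xi))$ are pairwise distinct. Near $\xi=0$, the set where two of them agree thus consists of finitely many analytic arcs issuing from $0$.

The images of these arcs cut a punctured neighborhood of $x_0$ into sectors. On each sector, the continuous function $U$ coincides with one branch $\lambda(w_j)$. By~\eqref{eq:envelope}, it is harmonic across an arc exactly when the branches $w_j$ on the two sides continue each other. Erase all such arcs. If none remains, then $x_0$ is a removable singularity of $U$. If exactly one remains, then a local inverse of $X$ changes after one turn around $x_0$, so $X'$ vanishes at its limit point.

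(b) Choose $\rho\in(0,1)$ so that $X$ is injective on $\{|w|\leq2\rho\}$. Since $h(w;1)\to-\infty$ as $w\to0$, there is $\rho'<\rho$ such that
\[
U(x)\leq a:=\max_{|w|=\rho'}h(w;x)<\min_{|w|=\rho}h(w;x)
\]
for all $x$ near $1$. For such $x\neq1$, the circle $|w|=\rho$ lies in an unbounded component of $\{h>a\}$, so it misses the bounded set $D$. All passes therefore lie in $\{|w|\leq\rho\}$. The claims now follow from Lemma~\ref{lem:regular} and~\eqref{eq:lambda}.
\end{proof}

\subsection{Weak convergence}
We prove Theorem~\ref{theo:main} with the help of two standard facts~\cite[Theorem~4.1.9]{Hor}. Let $(u_n)$ be subharmonic on $\C$ and locally uniformly bounded above. First, unless $u_n\to-\infty$ locally uniformly, a subsequence converges in $L^1_{\mathrm{loc}}$ to a subharmonic function. Second, if $u_n\to u$ in $L^1_{\mathrm{loc}}$ with $u$ subharmonic, then $\limsup_n\sup_Ku_n\leq\sup_Ku$ for every compact set $K$.

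Put $u_n=\frac1n\log|n^{-c_n}L_n^*(\cdot;b_n,c_n)|$. By~\eqref{eq:L}, we have $u_n(x)\leq\log(1+|x|)+C$. Lemmas~\ref{lem:perturb}(b) and~\ref{lem:regular}, together with Stirling's formula, give $u_n\to U$ on $\cR$, hence almost everywhere. Applying the first fact to subsequences, we get $u_n\to U$ in $L^1_{\mathrm{loc}}$. By Lemma~\ref{lem:cont}, $U$ itself is subharmonic. Taking Laplacians, we see that the zero distributions converge vaguely to $\nu$. In particular, $m:=\nu(\C)\leq1$.

To show that no mass is lost, consider the exponential profile, in the sense of~\cite{JKM1}, of the moduli of the coefficients:
\[
g(\tau):=-\tau\log\tau-(1-\tau)\log(1-\tau)+\gamma\log|\tau+\beta|,\qquad\tau\in[0,1].
\]
We claim that
\begin{equation}\label{eq:M}
M(r):=\max_{|x|=\eee^r}U(x)=\max_{\tau\in[0,1]}(g(\tau)+r\tau),\qquad r\in\R.
\end{equation}
The triangle inequality in~\eqref{eq:L} bounds $U$ by the right-hand side on $\cR$, and hence everywhere by continuity. The reverse inequality follows from Cauchy's estimate for the coefficient of $x^{\lfloor\tau n\rfloor}$ and the second fact above. Thus $M(r)/r\to1$ as $r\to\infty$.

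On the other hand, $U$ has at most logarithmic growth, so it has the Riesz representation
\[
U(x)=C'+\int_{|y|<1}\log|x-y|\,\nu(\dd y)+\int_{|y|\geq1}\log|1-x/y|\,\nu(\dd y)\leq C'+m\log(1+|x|).
\]
Hence $m=1$ and the convergence is weak. This proves (a).

Let $\beta\neq-1$. By Lemma~\ref{lem:regular} and~\eqref{eq:symmetry}, all large $x$ lie in $\cR$, so $\nu$ has compact support. Moreover, $w(x)\to\gamma/(\beta+1)$ and $U(x)-\log|x|\to\gamma\log|1+\beta|$ as $x\to\infty$. This identifies the logarithmic potential of $\nu$. Now~\eqref{eq:passmap} gives $t(x)=T(w(x))$, and so~\eqref{eq:implicit} holds on $\cR$. For large $x$, the series $\psi=t(x)-1=\sum_{k\geq1}x^{-k}\int y^k\,\nu(\dd y)$ therefore satisfies
\[
\psi=x^{-1}(1+\psi)\,\eee^{-\gamma/(1+\beta+\psi)}.
\]
Lagrange inversion yields~\eqref{eq:moments}, as in~\cite{K}. This proves (b).

Finally, $0\in\supp\nu_{0,\gamma}$ because $U_{0,\gamma}(0)=-\infty$. By~\eqref{eq:symmetry} and (a), the probability measure $\nu_{-1,\gamma}$ is the image of $\nu_{0,\gamma}$ under $x\mapsto1/x$. This proves (c).\qed

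\subsection{Absence of outliers}
We complete the proof of Theorem~\ref{theo:strong}, starting at the point $1$. Suppose that $\gamma\leq1$ and that a punctured neighborhood of $1$ lies in $\cR$. By Lemma~\ref{lem:local}, $w(x)$ extends holomorphically to $1$, and $X(w(x))=x$ gives $X'(w(1))\neq0$. On a small closed disk around $1$, the equation $X_n(w)=x$ then has a holomorphic solution $w_n(x)$ close to $w(x)$.

On the boundary circle, \eqref{eq:strong} holds with a single term. This term is $w_n(x)^{n-c_n}$ times a holomorphic function without zeros in the disk. By Rouch\'e's theorem, for large $n$ the polynomial has $n-c_n$ zeros in the disk if $w(1)=0$, and none otherwise. But it is divisible by $(x-1)^{n-c_n}$ whenever $c_n\leq n$.

For $\gamma<1$, this proves (c). For $\gamma=1$, we have $X'(0)=0$, so $w(1)\neq0$, and the choice $c_n=n-1$ gives a contradiction. Thus $1\in\supp\nu$ when $\gamma=1$.

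The other nonadmissible points lie in $\supp\nu$ because $U=-\infty$ there. Hence $\C\setminus\supp\nu=\cR$, and (a) follows from Lemmas~\ref{lem:perturb} and~\ref{lem:regular}. By (a), every point of $\cR$ has a neighborhood without zeros for large $n$. By symmetry, so does $\infty$ if $\beta\neq-1$; for $\beta=-1$, the point $\infty$ is in the closure of the support. Conversely, weak convergence shows that every neighborhood of a point of $\supp\nu$ contains zeros for large $n$. Compactness of $\hC$ now gives (b).\qed

\subsection{Connectedness of the support}
We prove Theorem~\ref{theo:support}. For $\beta\notin\{0,-1\}$, the support of $\nu$ is compact and avoids $0$. Lemma~\ref{lem:local}(b) identifies the atom at $1$ for $\gamma<1$ and shows that it is isolated. There is no atom at any point where $U$ is finite.

By Lemma~\ref{lem:local}(a) and compactness, $\Sigma$ is a finite graph without isolated points whose free ends lie in $\{x_-,x_+\}$. Equation~\eqref{eq:implicit} was proved above. In the coordinate $\log x$, the gradient of $U$ is $\overline{t(x)}$. As $U$ is continuous, its normal derivative jumps by $|t^+-t^-|$ across an edge, which gives the density.

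It remains to show that $\Sigma$ is connected. Extend $w$ by $w(\infty)=\gamma/(\beta+1)$ and, if $\gamma<1$, by $w(1)=0$. This gives a holomorphic map $w:\hC\setminus\Sigma\to\C$ with $X\circ w=\mathrm{id}$. It is injective, and its image $\Omega$ is open. Consider
\[
\Psi:=U\circ X-\lambda .
\]
This function is subharmonic on $\C\setminus\{0,\gamma/(\beta+1)\}$, and it vanishes on $\Omega$ by~\eqref{eq:passmap}. The point $\gamma/(\beta+1)$ lies in $\Omega$, and so does $0$ if $\gamma<1$. If $\gamma\geq1$, then $-\lambda$ is subharmonic near $0$. Hence $\Psi$ extends to a subharmonic function on all of $\C$.

Suppose that $\Sigma$ is disconnected. Then some Jordan curve $J\subseteq\C\setminus\Sigma$ has points of $\Sigma$ on both sides. Let $G$ be the bounded domain enclosed by the Jordan curve $w(J)$. Since $\Psi=0$ in a neighborhood of $\partial G$, the maximum principle gives first $\Psi\leq0$, and then $\Psi\equiv0$, on $G$.

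The open set $X(G)\subseteq\hC$ has its boundary in $J$. It therefore contains one of the two sides of $J$, and with it infinitely many points of $\Sigma$. Choose $w_*\in G\setminus\{0,\gamma/(\beta+1),w_-,w_+\}$ with $X(w_*)\in\Sigma$. Near $w_*$, the map $X$ is conformal and $U\circ X=\lambda$ is harmonic. So $U$ is harmonic near a point of $\Sigma$, a contradiction.\qed

\section{Proof of Theorem~\ref{theo:phases}}

\subsection{Setup for the arc case}
Assume $\beta\notin[-1,0]$ and~\eqref{eq:concave}. We shall show that two of the infinitely many critical values suffice to describe $U$.

Condition~\eqref{eq:concave} says that $g''<0$. Hence, for each $r\in\R$, there is a unique $\tau(r)\in(0,1)$ with $g'(\tau(r))=-r$, and~\eqref{eq:M} gives $M'(r)=\tau(r)$. With the principal logarithm, define the meromorphic function
\[
F(t):=\Log\frac{t}{t-1}-\frac{\gamma}{t+\beta},\qquad t\in\hC\setminus[0,1].
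\]
Then $F(\infty)=0$ and $X=\eee^{F\circ T}$. For $0<\tau<1$,
\[
F(\tau\pm\ii0)=\log\frac\tau{1-\tau}-\frac\gamma{\tau+\beta}\mp\pi\ii,
\qquad \Re F(\tau\pm\ii0)=-g'(\tau).
\]
These boundary values trace two graphs over the real axis, which bound the curved strip
\[
S:=\{z\in\C:\Im F(\tau(r)+\ii0)<\Im z<\Im F(\tau(r)-\ii0),\text{ where }r=\Re z\}.
\]
The exponential map is injective on $S$. Its image omits exactly one point of each circle $|x|=\eee^r$, namely $\exp F(\tau(r)\pm\ii0)$.

As $t$ runs along the positively oriented boundary of $\hC\setminus[0,1]$, indented at $0$ and $1$, the value $F(t)$ winds once around each $z\in S$. Since $F$ has one pole, the equation $F(t)=z$ has exactly two solutions $t_1(z),t_2(z)$, counted with multiplicity. They coincide only if $\eee^z\in\{x_-,x_+\}$.

Put $w_i=\gamma/(t_i+\beta)$ and $\lambda_i=\lambda(w_i)$. The product $w_1w_2$ is holomorphic on $S$ and can vanish only at $z=0$, with a simple zero if $0\in S$ and $\gamma\neq1$. By~\eqref{eq:lambda},
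\begin{equation}\label{eq:trace}
\lambda_1(z)+\lambda_2(z)-(1-\gamma)\log|z|\quad\text{is harmonic on }S.
\end{equation}
By~\eqref{eq:envelope}, the gradient of $\lambda_1-\lambda_2$ is nonzero wherever $z\neq0$ and $t_1\neq t_2$.

\begin{lemma}\label{lem:strip}
We have $\Sigma\subseteq\exp S$.
\end{lemma}

\begin{proof}
Let $x_0$ maximize $U$ on $|x|=\eee^r$, and write $\tau=\tau(r)$. The point $x_0$ is admissible, because for $\gamma\leq1$
\[
U(1)\leq-1<-\gamma\log2\leq\max(g(0),g(1))\leq M(0).
\]
Comparing~\eqref{eq:danskin} with $U(x_0\eee^\xi)\leq M(r+\Re\xi)$, we find $T(p)=\tau$ for every pass $p$. So the pass is unique, and $x_0=\exp F(\tau\pm\ii0)$. If it were degenerate, \eqref{eq:atcrit} would give $(\tau+\beta)^2=\gamma\tau(\tau-1)$, contrary to~\eqref{eq:concave}. Thus the only point of the circle outside $\exp S$ belongs to $\cR$.
\end{proof}

\subsection{A second integral representation}
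The next proof uses the classical N\"orlund--Rice integral for alternating binomial sums; see~\cite{FS}.

\begin{lemma}\label{lem:two}
For every $z\in S\setminus\{0\}$ we have $U(\eee^z)\in\{\lambda_1(z),\lambda_2(z)\}$.
\end{lemma}

\begin{proof}
By continuity, we may assume that $\eee^z\in\cR$ and $\lambda_1(z)\neq\lambda_2(z)$, since such points are dense. Put $r=\Re z$ and
\[
f(t):=\Re(zt)+\gamma\log|t+\beta|-\int_0^1\log|t-y|\,\dd y-1,\qquad t\in\C.
\]

\smallskip\noindent\emph{Step 1: The pass of $f$.}
On $[0,1]$ we have $f(\tau)=g(\tau)+r\tau$. Off $[0,1]\cup\{-\beta\}$, the function
\[
f(t)=\Re\left(zt-t\Log\frac t{t-1}\right)+\gamma\log|t+\beta|-\log|t-1|
\]
is harmonic with $2\partial_tf=z-F(t)$. Its critical points are $t_1$ and $t_2$. Both are nondegenerate, and $f(t_i)=\lambda_i$ by~\eqref{eq:lambda}.

We check the hypotheses of Lemma~\ref{lem:pass} with $o=\tau(r)$. This point is the strict maximum of $f$ on $[0,1]$. Since $z\in S$, the vertical derivative $\Im(F(t)-z)$ of $f$ is negative just above $o$ and positive just below it. This gives (H1). The horizontal derivative of $f$ is
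\[
r-\log\left|\frac t{t-1}\right|+\gamma\Re\frac1{t+\beta}.
\]
It has constant sign near each point of $[0,1]\setminus\{o\}$, including the endpoints, where it becomes infinite. This gives (H2). Finally, $2\partial_tf\to z\neq0$ at infinity, which gives (H3) and (H4).

The level $V$ of Lemma~\ref{lem:pass} is therefore one of $\lambda_1,\lambda_2$, and there is exactly one pass. Let $O$ be the set from that lemma. By strict concavity, $\{\tau\in[0,1]:f(\tau)\geq V\}$ is an interval contained in $\overline D$. It contains no pass, so it lies in $O$. Hence $f\leq V-\eps$ on $[0,1]\setminus O$ for some $\eps>0$.

\smallskip\noindent\emph{Step 2: Identification of $V$.}
Take $b_n=n\beta$ and $c_n=\lceil n\gamma\rceil$. Form $O_n$ by adding to $O$ the disks of radius $1/(4n)$ around those points $j/n$, $0\leq j\leq n$, that lie within distance $1/(4n)$ of $\partial O$. The contour $\partial O_n$ has bounded length and keeps distance at least $1/(4n)$ from all these $n+1$ points. By the residue theorem,
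\[
I_n:=\frac{n!}{n^n}\,\frac1{2\pi\ii}\int_{\partial O_n}\frac{(t+\beta)^{c_n}\eee^{nzt}}{\prod_{j=0}^n(t-j/n)}\,\dd t
\]
is the sum of those terms of $n^{-c_n}L_n^*(\eee^z;b_n,c_n)$ for which $j/n\in O_n$. The remaining terms have total modulus at most $\eee^{n(V-\eps)+o(n)}$.

The function $y\mapsto\log|t-y|$ has at most two intervals of monotonicity. Consequently,
\[
\sum_{j=0}^n\log|t-j/n|=n\int_0^1\log|t-y|\,\dd y+O(\log n)
\]
uniformly on $\partial O_n$. The part of the contour outside a small neighborhood of the pass thus contributes $O(\eee^{n(V-\eps')})$ for some $\eps'>0$. Near the pass, the trapezoidal rule gives
\[
\prod_{j=0}^n(t-j/n)=\sqrt{t(t-1)}\,\exp\left(n\int_0^1\log(t-y)\,\dd y\right)(1+O(1/n)),
\]
and $(t+\beta)^{c_n-n\gamma}$ is holomorphic and bounded away from $0$ and $\infty$. Laplace's method yields $|I_n|=\eee^{nV+O(\log n)}$. Since $\eee^z\in\cR$, we conclude that $U(\eee^z)=\lim_n u_n(\eee^z)=V$.
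\end{proof}

\subsection{The arc case}
By Lemma~\ref{lem:strip}, $\Sigma$ lifts to a homeomorphic copy $\widetilde\Sigma\subseteq S$. Let $z_0\in\widetilde\Sigma$ with $\eee^{z_0}\neq x_\pm$. Then $z_0\neq0$. Indeed, $1\notin\Sigma$ if $\gamma<1$, and $1\in\{x_-,x_+\}$ if $\gamma=1$. If $\gamma>1$ and $0\in S$, then one $\lambda_i$ tends to $+\infty$ at $0$, so $U(\eee^z)$ agrees near $0$ with the other one, which is harmonic.

Near $z_0$, the function $U(\eee^z)$ is continuous and subharmonic but not harmonic, and it takes values in $\{\lambda_1,\lambda_2\}$ by Lemma~\ref{lem:two}. As $\nabla(\lambda_1-\lambda_2)\neq0$, this forces $U(\eee^z)=\max(\lambda_1,\lambda_2)$ near $z_0$. Moreover, $\widetilde\Sigma$ coincides there with the regular analytic curve $\{\lambda_1=\lambda_2\}$.

By~\eqref{eq:trace} and Lemma~\ref{lem:local}(b), the function
\[
\Theta(z):=2U(\eee^z)-\lambda_1(z)-\lambda_2(z)
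\]
is subharmonic on the simply connected domain $S$. It vanishes on $\widetilde\Sigma$, and it is positive on both sides of $\widetilde\Sigma$ near each $z_0$ as above. If $\widetilde\Sigma$ contained a Jordan curve, the maximum principle would give $\Theta\leq0$ inside it, which is impossible.

By Theorem~\ref{theo:support}, $\Sigma$ is therefore a finite tree whose free ends lie in $\{x_-,x_+\}$. It carries a nonzero measure without atoms, so it has an edge. Hence it is a simple arc from $x_-$ to $x_+$. This proves Theorem~\ref{theo:phases}(a).\qed

\subsection{The loop case}
Fix $\beta\notin\cQ$ and put $\ell(\tau)=\log|\tau+\beta|$. All constants below may depend on $\beta$ but not on $\gamma$.

\smallskip\noindent\emph{Step 1: A tangent of $\ell$.}
Suppose that, on $[0,1]$, the function $\ell$ lies below both its tangent at $0$ and its tangent at $1$. Then $\ell'(0)\geq\ell'(1)$, $\ell''(0)\leq0$ and $\ell''(1)\leq0$. The last two inequalities say that $|\Re\beta|\geq|\Im\beta|$ and $|1+\Re\beta|\geq|\Im\beta|$. For $\beta\notin\cQ$, this forces $-1<\Re\beta<0$. But then $\ell'(0)<0<\ell'(1)$, a contradiction.

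Replacing $\beta$ by $-1-\beta$ exchanges the two endpoints and inverts $\Sigma$. We may thus assume that, for some $\tau\in(0,1]$,
\[
\kappa:=\ell(\tau)-\ell(0)-\tau\Re(1/\beta)>0.
\]

\smallskip\noindent\emph{Step 2: A lower bound for $U$.}
We claim that, whenever $r=\log|x|$ satisfies $|r|>1$,
\begin{equation}\label{eq:lower}
U(x)\geq\gamma\ell(\tau)+\tau r-C.
\end{equation}
The closed unit disks around the zeros of $x\eee^w-1$ are disjoint and do not contain $0$. Outside their interiors,
\[
|x\eee^w-1|\geq c_0\max(1,|x\eee^w|)\geq c_0|x\eee^w|^\tau
\]
with an absolute constant $c_0>0$. Put $a=\tau+\beta\neq0$. Follow the ray from $0$ through $\bar a$, going around each of these disks along its boundary. Every point $w$ of this path is within distance $2$ of a point $\rho\bar a/|a|$ with $\rho\geq0$. Therefore
\[
\Re(aw)-\gamma\log|w|\geq|a|(\rho+2)-\gamma\log(\rho+2)-4|a|\geq\gamma-\gamma\log\gamma+\gamma\log|a|-4|a|.
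\]
So $h(w;x)\geq\gamma\ell(\tau)+\tau r-4|a|+\log c_0$ on a path from $0$ to $\infty$, and~\eqref{eq:lower} follows.

\smallskip\noindent\emph{Step 3: A circle omitted by $t$.}
Let $|t|=1/\gamma$, $w=\gamma/(t+\beta)$ and $x=X(w)$. As $\gamma\to\infty$, we have, uniformly in $t$,
\[
r=\log|x|=-\gamma\Re(1/\beta)-\log\gamma+O(1),\qquad\lambda(w)=\gamma\ell(0)+O(1).
\]
In particular $|r|>1$ for large $\gamma$, and~\eqref{eq:lower} gives
\[
U(x)-\lambda(w)\geq\kappa\gamma-\tau\log\gamma-O(1)>0.
\]
So $w$ is not a pass at $x$. For large $\gamma$, the continuous function $t(x)=T(w(x))$ on $\hC\setminus\Sigma$ thus omits the circle $|t|=1/\gamma$. Since $t(0)=0$ and $t(\infty)=1$, the points $0$ and $\infty$ lie in different components of $\hC\setminus\Sigma$. This proves Theorem~\ref{theo:phases}(b).\qed

\end{document}
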